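# Linear Residual Networks on Hard Tasks: Gradient Flow Scaling Laws at Large and Infinite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far depth can accelerate population gradient flow in linear residual networks with $1/\sqrt{\text{depth}}$ branches, on power law tasks with source exponent $0<\beta<1$. For Gaussian initialization, with width and then depth taken to infinity, we prove that the loss is $O(\log^2 t/t)$ and is not $o(1/t)$. The best decay exponent is therefore $1$, however hard the task. When the residual blocks start orthogonal, for example with zero branches, we obtain the exact infinite depth law $\mathcal L(t)\sim\kappa\log t/t$. The explicit constant $\kappa$ depends on the task only through $\beta$. For this initialization we also find the training time up to constants that are uniform in depth. Depth of order $\log(1/\epsilon)$ is necessary and sufficient to reach loss $\epsilon$ within a constant factor of the infinite depth time. Finally, we give a task on which every fixed depth learns at most logarithmically fast, while infinite depth gives polynomial decay.

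## 1 Introduction

A kernel method trained on a power law task has loss $\mathcal L(t)\asymp t^{-\beta}$, where $\beta$ is the source exponent. On hard tasks, meaning $\beta<1$, the target has infinite norm. The weights of a feature learning network must then keep growing, and this growth speeds up training. Bordelon and Pehlevan (2025) predicted the exponent $2\beta/(1+\beta)$ for linear networks of every depth, and suggested that it might be shared across architectures. Watanabe, Karakida and Teramae (2026) proved that the exponent with $L$ hidden layers is instead $(L+1)\beta/(1+L\beta)$.

Bordelon and Pehlevan also analyze residual networks with an infinite depth limit. The fixed depth theorem does not give the rate of this limit. Its exponent tends to $1$, but its constants and onset time depend on $L$. Its mechanism also needs each weight matrix to outgrow its initialization, whereas at any fixed time each residual block moves by a vanishing amount as $L\to\infty$.

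***How fast can an arbitrarily deep residual network learn a hard task, and how much depth does that speed require?***

We answer this for linear networks with one output, trained by population gradient flow. Our contributions are as follows.

- For Gaussian initialization, the infinite width, infinite depth loss on every hard power law task is $O(\log^2t/t)$. It exceeds $c/t$ along a sequence of times, so the exponent $1$ cannot be improved (Theorem 1).
- For nearly balanced initializations, which include orthogonal blocks with Gaussian first and last layers, we prove matching bounds on the training time at all depths simultaneously. At infinite depth the loss is asymptotic to an explicit multiple of $\log t/t$. The rate $1/t$ suggested by the fixed depth exponents is not attained (Theorem 2).
- For an exponentially decaying spectrum, infinite depth turns a logarithmic learning curve into a polynomial one. We find its exponent for nearly balanced initializations (Theorem 3).

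### 1.1 Related Works

**Scaling Laws in Linear Networks.** Acceleration on hard tasks was found in a two layer model by Bordelon, Atanasov and Pehlevan (2024). The closest result to ours is that of Watanabe et al. (2026), who determine the order of the loss for non-residual networks of fixed depth. The clock $s$ and the rescaled predictor $u$ in Appendix C are counterparts of their variables, and they also use variation of constants in this clock. We add bounds uniform in depth, the logarithm and its constant, and an argument that needs no balance between layers.

**Residual Networks at Large Depth.** The $1/\sqrt L$ parameterization is that of Bordelon et al. (2023) and Yang et al. (2023). Zhang and Hayou (2026) prove that its width and depth limits commute over a fixed number of steps in linear networks. Bartlett et al. (2018), Wu et al. (2019) and Zhang and Peyré (2026) prove convergence of linear residual networks to finite dimensional targets. Our targets have infinite norm, so the weights diverge.

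**Techniques.** The conservation laws we use are due to Arora et al. (2018) and Du et al. (2018). Ji and Telgarsky (2019) used them to show that layers align. Bounding the loss from below through the distance the parameters can travel follows Wojtowytsch and E (2020). The uniqueness argument in Appendix C.3 is modeled on the maximum principle for fractional derivatives (Luchko, 2009).

## 2 Residual Linear Network with Structured Data

The inputs have diagonal second moment matrix $\Lambda=\mathrm{diag}(\lambda_k)$, with $\lambda_k>0$ and $\sum_k\lambda_k<\infty$. The target is $\sum_kw^\star_kx_k$, and $\mathcal L_0=\sum_k\lambda_k(w_k^\star)^2$ is finite. We consider two tasks.

- **Task P (power law).** $\sum_{\lambda_k\le\lambda}\lambda_k(w^\star_k)^2=(A+o(1))\lambda^\beta$ as $\lambda\to0$, where $A>0$ and $0<\beta<1$. This includes $\lambda_k=k^{-\alpha}$, $\lambda_k(w_k^\star)^2=k^{-\alpha\beta-1}$ with $\alpha>1$.
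- **Task E (exponential spectrum).** $\lambda_k=e^{-k}$ and $\lambda_k(w^\star_k)^2=k^{-1-b}$, where $b>0$.

The network is that of Bordelon and Pehlevan (2025), with width $N$, depth $L\ge2$, branch multiplier $\beta_0>0$ and richness $\gamma_0>0$:
$$f(x)=\frac1{\gamma_0}a^\top M_{L-1}\cdots M_1Ux,\qquad U=\frac{W^0}{\sqrt N},\quad M_\ell=I+\frac{\beta_0W^\ell}{\sqrt{LN}},\quad a=\frac{w^L}{\sqrt N}.$$
Let $\mathcal L$ be the population mean square error. The weights $W^\ell,w^L$ follow gradient flow on $\mathcal L/2$ at rate $N\gamma_0^2$. We write $T(\epsilon)$ for the first time at which $\mathcal L\le\epsilon$.

Changing to $\gamma_0=1$ and target $\gamma_0w^\star$ preserves the weight dynamics and multiplies the loss by $\gamma_0^2$. We therefore set $\gamma_0=1$ except when stating results. Define the predictor $w$, the backward fields $g_\ell$ and the forward fields $h_\ell$ by
$$g_L=a,\quad g_\ell=M_\ell^\top g_{\ell+1},\quad w=U^\top g_1,\quad \xi=\Lambda(w^\star-w),\quad h_1=U\xi,\quad h_{\ell+1}=M_\ell h_\ell .$$
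With $\rho=\beta_0^2/L$, the flow is
$$\dot U=g_1\xi^\top,\qquad \dot M_\ell=\rho\,g_{\ell+1}h_\ell^\top,\qquad \dot a=h_L. \tag{1}$$

### 2.1 Initializations and Limits

Matrix norms without a subscript are operator norms. For $1\le\ell<L$, set
$$G_1=UU^\top,\quad G_{\ell+1}=\rho^{-1}(M_\ell M_\ell^\top-I),\quad H_\ell=\rho^{-1}(M_\ell^\top M_\ell-I),\quad H_L=aa^\top .$$
By (1), both $G_\ell$ and $H_\ell$ have derivative $g_\ell h_\ell^\top+h_\ell g_\ell^\top$. Hence the imbalance $\mathcal D=\sum_{\ell=1}^L\|G_\ell-H_\ell\|$ is conserved.

**Definition.** Fix $B\ge1$. A network is *stable* if at $t=0$:

- $\|U\|$, $\|a\|$ and all $\|M_j\cdots M_i\|$ are at most $B$;
- $\|g_1\|\ge1/B$;
- $\|\Lambda^{1/2}w\|\le\delta_0$, where $\delta_0$ is the small constant chosen in Lemma 1.

A stable network is *nearly balanced* if also $\mathcal D\le B$.

Constants $c,C>0$, including those in $\asymp$, depend only on the task, $\beta_0$, $\gamma_0$ and $B$. **They never depend on width or depth.** An *infinite depth curve* $\mathcal L_\infty$ is a pointwise limit of loss curves along a sequence of networks with $L\to\infty$. Such limits exist along subsequences by Helly's theorem.

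**Proposition 1.** *Let $W^0$ and $w^L$ have independent standard Gaussian entries. Form the truncated network by zeroing the initial columns of $W^0$ beyond the $N$th. There is $B=B(\beta_0)$ such that the following hold for each fixed $L$ as $N\to\infty$.*

1. *With independent standard Gaussian branches $W^\ell$, the truncated network is stable with probability tending to one.*
2. *With orthogonal initial blocks $M_\ell$ independent of $W^0$, it is nearly balanced with probability tending to one.*
3. *In both cases, at each fixed time, the truncated and original losses differ by $o(1)$ in probability. This remains true if the original network is centered by subtracting its initial output.*

The bounds below on $\mathcal L_\infty$ therefore apply to the iterated limit $\lim_{L\to\infty}\lim_{N\to\infty}\mathcal L(t)$ of the original model, along any subsequences on which it has a deterministic limit.

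## 3 Power Law Tasks and Depth Limits

### 3.1 Gaussian Branches

Gaussian branches have an imbalance that diverges with depth. Our first result assumes only stability.

**Theorem 1.** *On Task P, every stable network satisfies*
$$T(\epsilon)\le C\,\epsilon^{-1-C/\sqrt L}\log^2(1/\epsilon)\qquad(\epsilon\le c).$$
*Conversely, for every integer $t_0\ge2$, some integer $t\in[t_0,e^{C\sqrt{t_0}}]$ has $\mathcal L(t)\ge c/t$. Hence every infinite depth curve of stable networks satisfies*
$$\mathcal L_\infty(t)=O\!\left(\frac{\log^2t}{t}\right),\qquad \limsup_{t\to\infty}t\,\mathcal L_\infty(t)>0 .$$

For $\beta=0.1$, the kernel exponent is $0.1$ and the depth independent prediction is about $0.18$. Four hidden layers give about $0.36$, and infinite depth gives $1$.

### 3.2 The Exact Law for Nearly Balanced Networks

Define
$$\mathcal T_L(\epsilon)=\frac L\epsilon\Big(\epsilon^{-\frac{1-\beta}{\beta(L+1)}}-1\Big),\qquad \mathcal I_\beta=\int_0^\infty\frac{\sinh\beta r}{\cosh r}\,dr .$$

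**Theorem 2.** *On Task P, nearly balanced networks satisfy the following.*

1. *$T(\epsilon)\asymp\mathcal T_L(\epsilon)$ for all $L\ge2$ and $\epsilon\le c$.*
2. *If $L\to\infty$ and $\epsilon\to0$ at arbitrary relative rates, then $T(\epsilon)/\mathcal T_L(\epsilon)\to(2\beta\,\mathcal I_\beta\,\gamma_0^2\beta_0^2)^{-1}$.*
3. *Every infinite depth curve of such networks satisfies*
$$\mathcal L_\infty(t)=(1+o(1))\,\frac{1-\beta}{2\beta^2\,\mathcal I_\beta\,\gamma_0^2\beta_0^2}\cdot\frac{\log t}{t}\qquad(t\to\infty).$$

The leading term depends on neither the capacity exponent $\alpha$ nor the target amplitude $A$. For $\beta=1/2$ we have $\mathcal I_\beta=\sqrt2\log(1+\sqrt2)$, and the coefficient of $\log t/t$ is about $0.80/(\gamma_0\beta_0)^2$.

**How Much Depth Is Needed.** Let $y=\frac{1-\beta}{\beta}\frac{\log(1/\epsilon)}{L+1}$. By part 2, a large depth $L$ is slower than infinite depth by the factor $(1+o(1))(e^y-1)/y$. The training times thus agree to leading order exactly when $L/\log(1/\epsilon)\to\infty$. By part 1, they agree up to a constant exactly when $L\gtrsim\log(1/\epsilon)$.

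**Origin of the Logarithm.** Informally, the blocks amplify the predictor by $e^{\beta_0^2\|a\|^2/2}$, so $\|a\|^2$ grows like $\log t$. Conservation makes $\|U\|^2$ grow at the same rate. Each new band of eigenvalues requires $U$ to turn toward new input directions, and the time to turn is proportional to $\|U\|^2$.

## 4 Exponential Spectra & Power Laws from Depth

Task E models a rough target learned with very smooth features. Here depth changes the form of the learning curve.

**Theorem 3.** *On Task E, the following hold for $\epsilon\le c$.*

1. *Every stable network has $\log(2+T(\epsilon))\ge c\,\epsilon^{-1/b}/L$.*
2. *Every stable network with $L\ge\epsilon^{-2/b}$ has $T(\epsilon)\le C\epsilon^{-1-4/b}$.*
3. *Every nearly balanced network with $L\ge\epsilon^{-1/b}$ has*
$$\frac{c\,\epsilon^{-1-3/b}}{\log^2(1/\epsilon)}\le T(\epsilon)\le C\epsilon^{-1-3/b}.$$

At fixed depth, the loss is therefore at least of order $(L\log t)^{-b}$ for large $t$. At infinite depth it is $O(t^{-b/(b+4)})$ with Gaussian branches, and $t^{-b/(b+3)+o(1)}$ with orthogonal blocks. By part 1, the depth $\epsilon^{-1/b}$ is necessary for polynomial training time, up to a logarithm.

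## Discussion

On hard power law tasks, unlimited depth raises the gradient flow exponent of these networks to $1$ and no further. For nearly balanced networks, task difficulty survives in the prefactor and in the depth needed to reach that speed.

**Limitations and Future Directions.** For Gaussian branches we have not determined the power of the logarithm, and our lower bound holds along a sequence of times. We conjecture that Theorem 2(3) holds there too. All results concern gradient flow time, which differs from the number of gradient steps: the kernel grows without bound, so a fixed step size cannot be expected to track the flow indefinitely. We do not treat sampling noise, multiple outputs or nonlinear activations.

## A Basic Estimates

Write $n=\|w\|$, $v=w^\star-w$ and $V=U-U(0)$. Define the path length $\mathcal P$ by $\mathcal P(0)=0$ and
$$\dot{\mathcal P}^2=\|\dot U\|_F^2+\rho^{-1}\sum_\ell\|\dot M_\ell\|_F^2+\|\dot a\|^2=\|g_1\|^2\|\xi\|^2+\rho\sum_\ell\|g_{\ell+1}\|^2\|h_\ell\|^2+\|h_L\|^2 .$$
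Equation (1) and Cauchy–Schwarz give
$$\dot{\mathcal L}=-2\dot{\mathcal P}^2,\qquad \mathcal P(t')-\mathcal P(t)\le\sqrt{(t'-t)\mathcal L(t)/2}\quad(t'\ge t). \tag{2}$$
In particular, the flow exists for all time.

### A.1 Leaving the Initial Condition

**Lemma 1.** *If $\delta_0$ is small enough, every stable network has $\mathcal L(1)\le\mathcal L_0-c$. Also $n+\|g_1\|\le Ce^{C\mathcal P}$ at all times.*

*Proof.* By Cauchy–Schwarz, $\sum_\ell\|M_\ell(t)-M_\ell(0)\|\le\sqrt{L\rho}\,\mathcal P=\beta_0\mathcal P$. Expand $J=M_{L-1}\cdots M_1$ in these increments. A term with $k$ increments contains at most $k+1$ products of initial blocks, so
$$\|J(t)-J(0)\|\le B(e^{B\beta_0\mathcal P}-1).$$
Since $U$ and $a$ move by at most $\mathcal P$, the second claim follows.

By (2), $g_1$ and $w$ move by at most $C\sqrt t$ for $t\le1$. So on an initial interval of constant length, $\|g_1\|\ge1/(2B)$ and $\|\xi\|\ge\|\Lambda w^\star\|/2$. On this interval the loss drops by a constant independent of small $\delta_0$. Finally, $\mathcal L(0)\le(\sqrt{\mathcal L_0}+\delta_0)^2$. ∎

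Thus $n\ge c$ for $t\ge1$, because $\|\Lambda^{1/2}w\|\ge\sqrt{\mathcal L_0}-\sqrt{\mathcal L}$.

### A.2 A Gradient Inequality

On Task P, dyadic summation gives, for all $\lambda>0$,
$$\sum_{\lambda_k\le\lambda}\lambda_k(w_k^\star)^2\le C\lambda^\beta,\qquad\sum_{\lambda_k>\lambda}(w_k^\star)^2\le C\lambda^{\beta-1}. \tag{3}$$
Both bounds hold in reverse for small $\lambda$. Set
$$m=\tfrac{1-\beta}2,\qquad\tau=\mathcal L^{-1/\beta},\qquad R=\tau^m .$$
On Task E, set $K=\mathcal L^{-1/b}$. Let $\theta=0$ on Task P and $\theta=1/b$ on Task E.

**Lemma 2.** *For stable networks and $t\ge1$, we have $n\|\xi\|\ge c\mathcal L^{1+\theta}$. Moreover, $n\ge cR$ on Task P and $\log(2+n)\ge cK$ on Task E.*

*Proof.* On Task P, restricting to modes $\lambda_k\le\lambda$ gives $\sqrt{\mathcal L}\ge c\lambda^{\beta/2}-\sqrt\lambda\,n$ for small $\lambda$. Taking $\lambda$ to be a small multiple of $n^{-1/m}$ proves $n\ge cR$.

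Let $w'$ be $w^\star$ restricted to the modes $\lambda_k>c/\tau$. By (3), its loss is at most $\mathcal L/2$ and $\|w'\|\le CR\le Cn$. Convexity gives
$$\mathcal L/4\le\xi\cdot(w'-w), \tag{4}$$
so $\mathcal L\le Cn\|\xi\|$.

On Task E, $(w^\star_j)^2=e^jj^{-1-b}$. Let $k$ be the least index such that $|w_j^\star|\ge2n$ for all $j\ge k$. Minimality and $n\ge c$ give $\sum_{j\le k}(w_j^\star)^2\le C(w^\star_k)^2\le Cn^2$. Hence $k\le C\log(2+n)$. For $j\ge k$ we have $|v_j|\asymp|w_j^\star|$, and therefore
$$\mathcal L\ge ck^{-b},\qquad n\|\xi\|\ge ck^{-1-b},\qquad \mathcal L=\sum_{j<k}\xi_jv_j+\sum_{j\ge k}\lambda_jv_j^2\le Cn\|\xi\|+Ck^{-b}.$$
Both claims follow, since $\mathcal L\le\mathcal L_0$. ∎

### A.3 Proof of Proposition 1

With probability tending to one, the truncated network has $\|U\|\le3$ and $\|a\|\le2$. In probability, $\|g_1\|^2$ tends to $(1+\rho)^{L-1}$ for Gaussian branches and to $1$ for orthogonal blocks. Given $g_1$, the mean of $\|\Lambda^{1/2}w\|^2$ is at most $\|g_1\|^2\operatorname{tr}\Lambda/N$, with or without truncation. Orthogonal blocks have $\mathcal D=\|U\|^2+\|a\|^2$, which proves part 2.

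For Gaussian branches and a fixed unit vector $x$, rotation invariance shows that $\|M_j\cdots M_ix\|^2$ is distributed as $\prod_\ell\|e_1+\sqrt\rho z_\ell\|^2$, with independent $z_\ell\sim\mathcal N(0,I/N)$. Its logarithm is at most
$$2\sqrt\rho\sum_\ell z_{\ell,1}+\rho\sum_\ell\|z_\ell\|^2 .$$
By Gaussian and chi-square tail bounds, this exceeds a suitable $C(\beta_0)$ with probability at most $2e^{-2N}$. A union bound over $i,j$ and a $\frac12$-net of size $5^N$ proves part 1.

For part 3, put $\tilde U=U\Lambda^{1/2}$ and $\tilde v=\Lambda^{1/2}w^\star-\tilde U^\top g_1$. Then $\dot{\tilde U}=g_1(\Lambda\tilde v)^\top$, $h_1=\tilde U\tilde v$ and $\mathcal L=\|\tilde v\|^2$. This polynomial system also defines the untruncated flow. It is Lipschitz on sets bounded in operator norm, uniformly in $N$. By (2), both flows stay in such a set on bounded time intervals, with probability tending to one.

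Truncation changes $\tilde U(0)$ by a matrix of mean square Frobenius norm $\sum_{k>N}\lambda_k\to0$. Centering shifts $\Lambda^{1/2}w^\star$ by $\Lambda^{1/2}w(0)\to0$. Grönwall's inequality completes the proof. ∎

## B Stable Networks: Proof of Theorem 1

**Growth of the First Layer.** For every $\ell$ we have $w\cdot\xi=g_{\ell+1}^\top M_\ell h_\ell$. Summing over $\ell$ and applying Cauchy–Schwarz,
$$(L-1)|w\cdot\xi|\le\Big(\sum_\ell\|M_\ell\|^2\Big)^{1/2}\rho^{-1/2}\dot{\mathcal P}\le(BL/\beta_0+\mathcal P)\dot{\mathcal P}.$$
Hence
$$\tfrac12\tfrac d{dt}\|V\|_F^2=w\cdot\xi-g_1^\top U(0)\xi\le C(1+\mathcal P/L)\dot{\mathcal P}.$$
With $p=1+\mathcal P$, integration gives
$$\|U\|^2\le Cp(1+p/L). \tag{5}$$

**Upper Bound.** This step applies to both tasks. For $t\ge1$, Lemma 2 and $\|g_1\|\ge n/\|U\|$ give
$$\dot p\ge c\,\mathcal L^{1+\theta}/\|U\|,\qquad-\dot{\mathcal L}\ge c\,\mathcal L^{2+2\theta}/\|U\|^2. \tag{6}$$
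Write $p=L\sinh^2(y/\sqrt L)$, so that $2\dot y=\dot p/\sqrt{p(1+p/L)}$. Bound one factor of $\dot p$ in $-\dot{\mathcal L}=2\dot p^2$ using (5) and (6). This gives $\dot y\le-C\dot{\mathcal L}\,\mathcal L^{-1-\theta}$.

Since $y(1)\le\sqrt{p(1)}\le C$, up to time $T(\epsilon)$ we have
$$y\le C\Phi,\qquad\Phi=1+\int_\epsilon^{\mathcal L_0}x^{-1-\theta}dx .$$
By (5), $\|U\|\le C\sqrt L\sinh(2y/\sqrt L)\le C\Phi e^{C\Phi/\sqrt L}$. Integrating the second inequality in (6) yields
$$T(\epsilon)\le1+C\epsilon^{-1-2\theta}\,\Phi^2e^{C\Phi/\sqrt L}. \tag{7}$$
On Task P, $\Phi\le C\log(1/\epsilon)$, which proves the upper bound.

**Lower Bound.** Suppose $\mathcal L(t)\le\delta/t$ on $[t_0,t']$, where $\delta\le1$. By (2), each doubling of time adds at most $\sqrt\delta$ to the path length. Lemmas 1 and 2 then give
$$\frac m\beta\log t'-C\le\log n(t')\le C\sqrt{t_0}+C\sqrt\delta\log t'.$$
For a small constant $\delta$, this forces $\log t'\le C_1\sqrt{t_0}$. So some $t\in[t_0,e^{2C_1\sqrt{t_0}}]$ has $\mathcal L(t)>\delta/t$. Rounding $t$ down costs at most a factor of two.

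For given $\epsilon$ or $t_0$, each bound can be checked at finitely many times that do not depend on large $L$. Both therefore pass to pointwise limits. ∎

## C Nearly Balanced Networks: Proof of Theorem 2

### C.1 Alignment Uniformly in Depth

For $t\ge1$ we have $w\ne0$. Put $\sigma=\|a\|$, $\hat g_\ell=g_\ell/\|g_\ell\|$ and $u=U^\top\hat g_1=w/\|g_1\|$. Define the increasing function $S(n)>0$ by
$$n^2=S^4(1+\rho S^2)^{L-1}.$$

**Lemma 3.** *On either task, a nearly balanced network satisfies*
$$\big|\|u\|^2-\sigma^2\big|\le B,\quad|S(n)^2-\sigma^2|\le B,\quad\|U\|^2\le\sigma^2+B,\quad\|U-\hat g_1u^\top\|^2\le3B.$$
*Moreover, $\|g_1\|^2=\sigma^2\prod_{\ell=2}^L(1+\rho\mu_\ell)$ with $|\mu_\ell-\sigma^2|\le B$.*

*Proof.* The matrices $H_\ell$ and $G_{\ell+1}$ have the same spectrum. By Weyl's inequality, the ordered eigenvalues of every $G_\ell$ lie within $B$ of $(\sigma^2,0,\dots,0)$. Set $\mu_\ell=\hat g_\ell^\top G_\ell\hat g_\ell$, so that $\mu_\ell\le\sigma^2+B$.

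The inequality
$$\|M_\ell\hat g_\ell\|\ge\hat g_{\ell+1}^\top M_\ell\hat g_\ell=\|M_\ell^\top\hat g_{\ell+1}\|$$
gives $\hat g_\ell^\top H_\ell\hat g_\ell\ge\mu_{\ell+1}$. Backward induction from $\hat g_L^\top H_L\hat g_L=\sigma^2$ shows that $\mu_\ell\ge\sigma^2-B$.

Now $\mu_1=\|u\|^2$, $\|g_{\ell-1}\|^2=(1+\rho\mu_\ell)\|g_\ell\|^2$ and $n^2=\mu_1\|g_1\|^2$. These identities prove all claims except the rank one approximation. For a unit vector $x\perp\hat g_1$, Ky Fan's inequality gives $\mu_1+x^\top G_1x\le\sigma^2+2B$. Thus $\|U^\top x\|^2\le3B$, as required. ∎

We record three properties of $S$. First, $n^2\le S^4e^{\beta_0^2S^2}$, so $S^2\ge c\log n$ for large $n$. Second,
$$\frac{d\log S}{d\log n}=\frac{1+\rho S^2}{2+(L+1)\rho S^2}\le\min\Big\{\frac12,\ \frac1{L+1}+\frac1{\beta_0^2S^2}\Big\}. \tag{8}$$
Third, with $\eta=(S^{-2}+\rho)^{-1}$ we have $n^2=\eta^2(1+\rho S^2)^{L+1}$, and so
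$$L\big(n^{\frac2{L+1}}-1\big)=\beta_0^2S^2\Big[1+\frac{L(\eta^{2/(L+1)}-1)}{\beta_0^2\eta}\Big]. \tag{9}$$
If $n,L\to\infty$, then $\eta\to\infty$ and $\eta\le L/\beta_0^2$. The bracket is then $1+O(\log\eta/\eta)$, which tends to $1$. For fixed $L$ it tends to $\rho^{-2/(L+1)}>0$ as $n\to\infty$. Hence the bracket is $\asymp1$ for all $L\ge2$ and $n\ge C$.

### C.2 The Order of the Training Time

Introduce the clock $s(t)=\int_0^t\|g_1\|^2dt'$ and the weighted displacement $X=\|V\Lambda^{-1/2}\|_F$. The latter is finite because $\frac d{dt}V\Lambda^{-1/2}=g_1(\Lambda^{1/2}v)^\top$.

By Theorem 1 and Lemmas 2 and 3, there is a constant $t_1\ge1$ after which $\|u\|\ge2B$ and $\|u\|\asymp S(n)$. Lemma 1 and its proof give $X(t_1)\le C$ and $s(t_1)\asymp1$.

**Lemma 4.** *For $t\ge t_1$, we have $\mathcal L\asymp s^{-\beta}$, $n\asymp R\asymp s^m$ and $X\le C\|u\|\sqrt s$.*

*Proof.* Put $Y=X/\|u\|$ and $\tilde w=V^\top g_1$. Then $\|\tilde w-w\|\le B\|g_1\|\le n/2$ and $\|\Lambda^{-1/2}\tilde w\|\le nY$. Splitting the modes at $\lambda=Y^{-2}$ and using (3) gives $|\tilde w\cdot w^\star|\le CnY^{1-\beta}$. Since $X\dot X=\tilde w\cdot v$,
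$$|X\dot X|\le nY\sqrt{\mathcal L},\qquad X\dot X\le CnY^{1-\beta}-n^2/2. \tag{10}$$

Let $y=Y/\sqrt\tau$. The two inequalities give $n/R\le C(y^{1-\beta}+y)$. Since $n\ge cR$, it follows that $y\ge c$ and $n/R\le Cy$. By (8), the quantity
$$Z=\frac{X}{S(R)\sqrt\tau}=y\,\frac{\|u\|}{S(R)}$$
satisfies $cy\le Z\le Cy^{3/2}$.

Lemma 2 and (2) give $\dot\tau/\tau\ge c\mathcal L/\|u\|^2$. Whenever $\dot X>0$, the second inequality in (10) gives $n/R\le Cy^{1-\beta}$. The first then gives
$$\frac{\dot X}X\le\frac n{yR}\,\frac{\mathcal L}{\|u\|^2}\le Cy^{-\beta}\,\frac{\dot\tau}\tau .$$
As $S(R)$ is nondecreasing, $\dot Z\le0$ whenever $Z$ exceeds a large constant. Since $Z(t_1)\le C$, we conclude that $Z\asymp y\asymp1$ and $n\asymp R$.

It remains to compare $\tau$ with $s$. By (2) and Lemma 2,
$$\frac{d\tau}{ds}\ge\frac{c\tau\|\xi\|^2}{\mathcal L}\ge\frac{c\tau\mathcal L}{n^2}\ge c,$$
so $\tau\ge cs$. Then $dX/ds\le\|u\|\sqrt{\mathcal L}/n\le CS(R)s^{-1/2}$, which integrates to $X\le CS(R)\sqrt s$. Since $Z\ge c$, we obtain $\tau\le Cs$. ∎

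Let $q=1/\|g_1\|=\|u\|/n$. Then $dt=q^2ds$ and $q\asymp S(s^m)s^{-m}$. Because $2m<1$ and $S$ is increasing and satisfies (8), for large $s$ we have
$$t\asymp s\,q(s)^2\asymp S(R)^2/\mathcal L .$$
Together with (9), this proves part 1.

### C.3 The Scaling Limit

Take any sequence of nearly balanced networks with $L\to\infty$, and let $\epsilon\to0$. It suffices to prove part 2 along a subsequence. Set
$$\bar s=s(T(\epsilon)),\qquad\bar n=\sqrt{A\beta}\,\bar s^m,\qquad\bar S=S(\bar n).$$
All three tend to infinity. Use the time variable $x=s/\bar s$, and rescale by
$$\bar\Lambda=\bar s\Lambda,\quad(\bar w,\bar w^\star)=\frac{(w,w^\star)}{\bar n},\quad(\bar U,\bar u)=\frac{(U,u)}{\bar S},\quad\bar q=\frac{q\bar n}{\bar S},\quad\bar{\mathcal L}=\frac{\bar s\mathcal L}{\bar n^2}.$$
Then $\bar u=\bar q\bar w$, and (1) becomes
$$\frac{d\bar U}{dx}=\hat g_1\zeta^\top,\qquad\zeta=\bar\Lambda(\bar q\bar w^\star-\bar u). \tag{11}$$

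On each compact interval $\mathcal J\subset(0,\infty)$, Lemmas 3 and 4 and equations (2) and (8) give, uniformly,
$$\|\bar u\|\to1,\quad\|\bar U-\hat g_1\bar u^\top\|\to0,\quad\bar q\asymp x^{-m},\quad\bar{\mathcal L}\asymp x^{-\beta},\quad\int_{\mathcal J}\|\zeta\|^2dx\le C_{\mathcal J}.$$
The two $\asymp$ bounds hold eventually, with constants independent of $\mathcal J$.

**The Backward Direction Freezes.** Let $x_0$ be the left endpoint of $\mathcal J$. Put $e=\hat g_1(x_0)$ and $P=I-ee^\top$. By (11),
$$\|P\hat g_1(x)\|\le2\|P\bar U(x)\|+o(1)\le o(1)+2\int_{x_0}^x\|P\hat g_1\|\,\|\zeta\|\,dx'.$$
Grönwall's inequality and continuity give $e\cdot\hat g_1\to1$ uniformly on $\mathcal J$. Multiplying (11) by $e^\top$ yields, uniformly on $\mathcal J$,
$$\bar u(x)=\bar u(x_0)+\int_{x_0}^x\zeta\,dx'+o(1). \tag{12}$$

**Compactness.** Fix a large $\Omega$, and let $\Pi$ project onto the modes $\bar\lambda_k>\Omega$. By (3) and its reverse, eventually $\|\Pi\bar w^\star\|\asymp\Omega^{-m}$. Also $\|\Pi(\bar w-\bar w^\star)\|^2\le\bar{\mathcal L}/\Omega$. Therefore
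$$\bar q=\big(1+O_{\mathcal J}(\Omega^{-\beta/2})\big)\,\|\Pi\bar u\|/\|\Pi\bar w^\star\| .$$
By (12), $\|\bar u(x)-\bar u(x')\|\le C_{\mathcal J}|x-x'|^{1/2}+o(1)$. So the functions $\bar q$ are asymptotically equicontinuous. Pass to a subsequence on which they converge locally uniformly to a continuous function $q_\infty\asymp x^{-m}$.

**The Limiting Equation.** For a function $r$ on $(0,\infty)$, define
$$\psi_z[r](x)=\int_0^xze^{-z(x-y)}r(y)\,dy .$$
If $0\le r(y)\le Cy^{-m}$, then $0\le\psi_z[r](x)\le Cx^{-m}\min(zx,1)$. We claim that for each $x>0$,
$$\big\|\bar u(x)-\psi_{\bar\Lambda}[q_\infty](x)\,\bar w^\star\big\|\to0. \tag{13}$$

On the range of $\Pi$, both vectors have norm $O_x(\Omega^{-m})$. On its complement $\bar\Lambda$ is bounded by $\Omega$. There, for fixed $0<\delta<x$, equation (12) and Grönwall's inequality give
$$\bar u(x)=e^{-\bar\Lambda(x-\delta)}\bar u(\delta)+\int_\delta^x\bar\Lambda e^{-\bar\Lambda(x-y)}\bar w^\star q_\infty(y)\,dy+o(1).$$
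On these modes the first term has norm at most $B/\bar S+C\sqrt{\Omega\delta}$, by the bound on $X$ in Lemma 4. The omitted integral over $(0,\delta)$ has norm $O_\Omega(\delta^{1-m})$. Take the limit along the sequence, then $\delta\to0$, then $\Omega\to\infty$. This proves (13).

Let $\nu=\sum_k(\bar w_k^\star)^2\delta_{\bar\lambda_k}$. The definition of Task P gives $z\,d\nu\to z^{\beta-1}dz$ weakly on bounded intervals. By (3), $\nu((\Omega,\infty))\le C\Omega^{\beta-1}$. Taking norms in (13), we obtain
$$\int_0^\infty\psi_z[q_\infty](x)^2\,z^{\beta-2}dz=1\qquad\text{for every }x>0. \tag{14}$$

**Uniqueness.** Define
$$\phi(z)=z^m\int_0^ze^{-(z-y)}y^{-m}dy,\qquad I_1=\int_0^\infty\phi^2z^{\beta-2}dz,\qquad I_2=\int_0^\infty(1-\phi)^2z^{\beta-1}dz .$$
Here $\phi=O(z)$ at zero, $1-\phi=O(1/z)$ at infinity, and $\psi_z[y^{-m}](x)=x^{-m}\phi(zx)$.

The function $Q(x)=(1-m)x^{m-1}\int_0^xq_\infty$ lies between two positive constants. Let $\Theta=\sup Q$, and choose $x_i$ with $Q(x_i)\to\Theta$. The rescaled functions $q_i(y)=x_i^mq_\infty(x_iy)$ also satisfy (14), because $2m=1-\beta$. The primitives
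$$D_i(y)=\int_0^y\big(q_i(r)-\Theta r^{-m}\big)dr$$
are nonpositive, and $D_i(1)\to0$. Integration by parts gives
$$\psi_z[q_i](1)-\Theta\phi(z)=zD_i(1)-z^2\int_0^1e^{-z(1-y)}D_i(y)\,dy\ge zD_i(1).$$
Fatou's lemma and (14) imply $(\sup Q)^2I_1\le1$.

Repeating the argument with $\inf Q$ reverses the inequalities. The reverse Fatou lemma applies because $0\le\psi_z[q_i](1)\le C\min(z,1)$, and it gives $(\inf Q)^2I_1\ge1$. Hence $Q$ is constant and
$$q_\infty(x)=I_1^{-1/2}x^{-m}.$$

**Loss and Time.** By (13), $\|\bar w(x)-\phi(x\bar\Lambda)\bar w^\star\|\to0$. The contribution to $\bar{\mathcal L}(x)$ from modes $\bar\lambda_k\le\Omega$ therefore tends to $\int_0^\Omega(1-\phi(zx))^2z^{\beta-1}dz$. The other modes contribute at most $\|\zeta\|^2/(\Omega\bar q^2)$, whose integral over $\mathcal J$ is $O_{\mathcal J}(1/\Omega)$.

Thus $\int_{\mathcal J}\bar{\mathcal L}\,dx\to\int_{\mathcal J}I_2x^{-\beta}dx$ for every $\mathcal J$. Since the loss is monotone, $\bar{\mathcal L}(1)\to I_2$. In other words, $\epsilon\sim I_2\bar n^2/\bar s$.

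Lemma 4 gives $\bar q\le Cx^{-m}$ on all of $[s(t_1)/\bar s,1]$. By dominated convergence,
$$T(\epsilon)=t_1+\int_{s(t_1)}^{\bar s}q^2ds\sim\frac{\bar s\bar S^2}{\bar n^2}\int_0^1\frac{x^{-2m}}{I_1}dx=\frac{\bar s\bar S^2}{\beta I_1\bar n^2}.$$
By (8), $\bar S\sim S(\epsilon^{-m/\beta})$. Equation (9) now gives
$$T(\epsilon)\sim\frac{I_2}{\beta I_1\beta_0^2}\,\mathcal T_L(\epsilon). \tag{15}$$

### C.4 Evaluating the Constant

Let $I_0=\int_0^\infty(1-\phi)z^{\beta-1}dz$. Since $\phi'=1-\phi+m\phi/z$ and $\beta-1=-2m$,
$$I_0-I_2=\int_0^\infty\phi(1-\phi)z^{-2m}dz=\tfrac12\big[z^{-2m}\phi^2\big]_0^\infty=0.$$

Put $F(x,y)=(xy)^{-m}\int_0^\infty\phi(zx)\phi(zy)z^{\beta-2}dz$. Using $\partial_x[x^{-m}\phi(zx)]=zx^{-m}(1-\phi(zx))$, we find
$$(\partial_x-\partial_y)F=(xy)^{-m}(x^{-\beta}-y^{-\beta})I_0 .$$
Also $F(1,1)=I_1$, and $F(x,2-x)=O(x^m)$ as $x\to0$. Integrate along $x+y=2$ and substitute $x=1-\tanh r$:
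$$I_1=I_0\int_0^1(x(2-x))^{-m}\big(x^{-\beta}-(2-x)^{-\beta}\big)dx=2\,\mathcal I_\beta I_2 .$$

With (15), this proves part 2 for $\gamma_0=1$. For general $\gamma_0$, replace $\epsilon$ by $\gamma_0^2\epsilon$. By (8) and (9), $\mathcal T_L(\gamma_0^2\epsilon)\sim\gamma_0^{-2}\mathcal T_L(\epsilon)$.

Finally, $\mathcal T_L(\epsilon)\to\frac{1-\beta}{\beta}\epsilon^{-1}\log(1/\epsilon)$ as $L\to\infty$. Part 3 follows by inverting this relation, using monotonicity of the loss. ∎

## D Exponential Spectra: Proof of Theorem 3

**Stable Networks.** Bounding each layer separately and using (2) gives $n\le(C+C\sqrt t)^{L+1}$. With Lemma 2, this proves part 1. Part 2 is (7) with $\theta=1/b$ and $\Phi\le C\epsilon^{-1/b}$.

**Upper Bound for Nearly Balanced Networks.** For $1\le t\le T(\epsilon)$ we have $c\le K\le L$. Let $w'$ be $w^\star$ restricted to its first $\lceil CK\rceil$ modes. Its loss is at most $\mathcal L/2$, and $\|w'\|\le e^{C_1K}$. The convexity inequality (4) gives
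$$w\cdot\xi\le e^{C_1K}\|\xi\|-\mathcal L/4\le e^{2C_1K}\|\xi\|^2/\mathcal L .$$
By (2), therefore,
$$\frac d{dt}\sigma^2=2w\cdot\xi\le\frac{e^{2C_1K}}{\|g_1\|^2}\cdot\frac{b\dot K}K .$$

Suppose $\sigma^2\ge C_2K$ for a large constant $C_2$. Lemma 3 and Bernoulli's inequality give
$$\|g_1\|^2\ge\Big(1+\frac{\beta_0^2C_2K}{2L}\Big)^{L/2}\ge\Big(1+\frac{\beta_0^2C_2}2\Big)^{K/2}\ge e^{2C_1K}.$$
In that case $\frac d{dt}\sigma^2\le C_2\dot K$. The bound $\sigma^2\le C_2K$ holds at $t=1$, so it persists until $T(\epsilon)$.

Thus $\|U\|^2\le CK$, and (6) gives $-\dot{\mathcal L}\ge c\mathcal L^{2+3/b}$. Integration proves the upper bound.

**Lower Bound for Nearly Balanced Networks.** Put $\bar K=\epsilon^{-1/b}$. Lemma 2 gives $n(T(\epsilon))\ge e^{c_1\bar K}$ for small $\epsilon$. For each integer $k\in[c_1\bar K,2c_1\bar K]$, let $t^{(k)}$ be the first time at which $n=e^{k/2}$. At these times, Lemma 3 and $S^2\ge c\log n$ give $\|u\|^2\ge c\bar K$ and $\sigma^2\ge c\bar K$. The bound $\sigma^2\le C_2K$ then gives $\mathcal L(t^{(k)})\le C\epsilon$.

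Up to time $t^{(k)}$ we have $\|g_1\|\le Ce^{k/2}$. Indeed, $\|g_1\|\le n$ when $\|u\|\ge1$. Otherwise $\|g_1\|\le C$ by Lemma 3, or by Lemma 1 when $t\le1$.

Let $d=\lceil C_3\log\bar K\rceil$, and let $\Pi$ project onto the modes $j>k+d$. Then $\|\Pi\xi\|\le Ce^{-(k+d)/2}$. For large $C_3$, equation (1) and the upper bound on $T(\epsilon)$ give
$$\|U(t^{(k)})\Pi\|\le B+CT(\epsilon)e^{-d/2}\le B+1.$$
At the later time $t^{(k+2d)}$,
$$\|(I-\Pi)w\|\le e^{(k+d)/2}\|\Lambda^{1/2}w\|\le n/2,$$
so $\|U\Pi\|\ge\|\Pi u\|\ge c\sqrt{\bar K}$.

The path length between these two times is therefore at least $c\sqrt{\bar K}$. There are at least $c\bar K/d$ consecutive intervals of this kind, all traversed with loss at most $C\epsilon$. By (2),
$$c\,\bar K^{3/2}/d\le\sqrt{C\epsilon\,T(\epsilon)} .$$
This is the lower bound in part 3. ∎
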